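# Recovering the transition kernel of a piecewise-deterministic Markov process from its forced jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise-deterministic Markov process jumps either spontaneously or because it has reached the boundary. We ask whether its jump rate and transition kernel can be recovered in the interior when only the forced jumps are recorded. The answer depends on one explicit number $\theta$, computed from the flow and the rate. In any dimension, every continuous transition density is determined if and only if $\theta\le1$. For a constant rate $\lambda$, this condition reads $\lambda L\le2$, where $L$ is the longest crossing time of the state space. When $\theta<1$, singular kernels are determined as well. For any $\theta$, a continuous density is determined at each point modulo one finite-dimensional space, which is generically trivial. Finally, when $\theta\le 1$, the minimax rate for an $s$-smooth density from $n$ forced jumps is $n^{-s/(2s+2d+2)}$.

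## 1. Introduction

This paper determines when the interior jump mechanism of a piecewise-deterministic Markov process (PDMP) can be recovered from the jumps that occur on the boundary, and at what speed.

A PDMP in the sense of Davis [10] follows a flow $\Phi$ in an open set $E\subset\mathbf R^d$. It jumps spontaneously at rate $\lambda$, and it is forced to jump on reaching $\partial E$. In both cases a kernel $Q$ draws the new position. Azaïs [1] estimates the density $q(x,y)$ of $Q$ by smoothing the pre-jump and post-jump locations of one long path. Forced jumps are an obstacle in that work, because they give the pre-jump law a singular part, and the bandwidths are chosen so that they receive no weight.

We consider the opposite situation, where only these discarded jumps are available. It arises when the failures of a device and its state after each repair are logged, while the shocks and recoveries between failures go unnoticed. One then sees no jump from any interior point $x$, and does not even know how many have occurred. Can $q(x,\cdot)$ still be estimated?

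Nonparametric inference for PDMPs usually relies on the whole embedded chain; see [1, 3, 4, 13] and the review in [2]. The parametric work [18] hides the positions but retains all event times. Reconstruction from exit data has been studied for nearest-neighbour chains [11] and for one-dimensional diffusions [5], recently with minimax rates [19]. These dynamics are local. In inverse transport, Choulli and Stefanov [7] recover a collision kernel that changes the velocity but preserves the position, by separating the singularities of the boundary data. We borrow their separation of unscattered trajectories, which identifies $\lambda$. However, when $Q$ has a density, one jump and several jumps both produce absolutely continuous exit laws, so this separation does not give $Q$.

The closest results we know concern the boundary control of $u_t-u_x=\int_0^Lg(x,y)u(t,y)\,dy$. Coron, Hu and Olive [8, Remark 4] note that no adjoint eigenfunction is invisible from the boundary if $g$ is of Volterra type or if $\|g\|_{L^2}<\sqrt2/L$. They also show that this can fail for general $g$. For a one-dimensional PDMP with unit speed and constant rate, their smallness condition becomes $\lambda L\|q\|_{L^2}<\sqrt2$, where $\|q\|_{L^2}$ is at least $1$ and can be arbitrarily large. The reduction of such questions to eigenfunctions by compactness is classical [12, 14], and a Fredholm theory for kinetic boundary operators is given in [6].

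We find the exact threshold for Markov kernels. It holds in every dimension and involves no norm of $q$. Its origin is easy to describe for constant $\lambda$. Two kernels can be confused only if some signed initial distribution produces no signal on the boundary. Think of a wave of amplitude one and length $L$, carried by the flow. The jumps must create it upstream and cancel it downstream, at a cost of $2$ in total variation, and they supply at most $\lambda L$. We prove that this balance is necessary, and that oscillating kernels achieve it with arbitrarily small loss. Strictly below the threshold the proof uses no compactness, so it covers singular and deterministic jumps.

Section 2 formulates the problem and states the results. Section 3 evaluates the threshold on examples. The proofs occupy Appendices A, B and C.

## 2. Problem formulation

### 2.1. The process and its forced jumps

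The state space and the flow are known, and satisfy the following conditions throughout.

**Assumptions 2.1.** The set $E\subset\mathbf R^d$ is open and bounded, with Lipschitz boundary. The flow $\Phi_z(t)$ is generated by a compactly supported $C^\infty$ vector field $F$. The exit time $t^+(z)=\inf\{t>0:\Phi_z(t)\in\partial E\}$ satisfies $L:=\sup_Et^+<\infty$.

The last condition is equivalent to the boundedness of the backward exit time assumed in [1].

A *pair* $(\lambda,Q)$ consists of a continuous function $\lambda:\overline E\to(0,\infty)$ and a Markov kernel $Q$ from $\overline E$ to $E$ with $Q(x,\{x\})=0$. It is *regular* if $Q(x,dy)=q(x,y)\,dy$ with $q$ continuous on $\overline E\times\overline E$. Put
$$G(z,t)=\exp\Big(-\int_0^t\lambda(\Phi_z(r))\,dr\Big),\qquad f(z,t)=\lambda(\Phi_z(t))\,G(z,t).$$
Started at $z$, the process follows the flow until a time $T$ with $\mathbf P(T>t)=G(z,t)\mathbf 1_{\{t<t^+(z)\}}$. It then restarts from a point drawn from $Q(\Phi_z(T),\cdot)$. The jump is *forced* if $T=t^+(z)$, and *spontaneous* otherwise. From any point, a forced jump occurs within time $L$ with probability at least $e^{-L\|\lambda\|_\infty}$. The waiting time for a forced jump therefore has uniformly bounded mean.

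**The observations.** Let $R_0\in E$ be the starting point, which is arbitrary. For the $k$th forced jump, let $B_k\in\partial E$ be the pre-jump location and $R_k$ the post-jump location. Let $\tau_k$ be the time since the previous forced jump, or since time $0$ if $k=1$. Write $W_k=(B_k,\tau_k)\in\mathcal W:=\partial E\times(0,\infty)$. We observe only the *record*
$$R_0,\ W_1,\ R_1,\ \dots,\ W_n,\ R_n.$$
Given the past, $R_k$ has law $Q(B_k,\cdot)$, and $W_k$ has a law $H(R_{k-1},\cdot)$. We call $H$ the *exit kernel*.

A pair is *determined* if every pair $(\lambda',Q')$ with the same exit kernel satisfies $\lambda'=\lambda$ and $Q'(x,\cdot)=Q(x,\cdot)$ for almost every $x\in E$. A finite signed measure $\mu$ on $E$ is *silent* if $\mu H=0$. Silent measures have total mass zero and form a vector space $\mathcal N$.

### 2.2. Main results

Define
$$\theta(\lambda)=\sup\left\{\frac{\int_0^te^{\kappa r}f(z,r)\,dr}{1+e^{\kappa t}G(z,t)}\ :\ z\in E,\ 0<t<t^+(z),\ \kappa\in\mathbf R\right\}.\tag{1}$$
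For a constant rate, $\theta(\lambda)=\lambda L/2$ (see Section 3).

**Theorem 2.2.** *Let $\lambda$ be a jump rate.*

*(i) If $\theta(\lambda)<1$, every pair $(\lambda,Q)$ has $\mathcal N=\{0\}$ and is determined. If $\theta(\lambda)=1$, the same holds for every regular pair.*

*(ii) If $\theta(\lambda)>1$, there are continuous positive transition densities $q$ and $q'$ with the same exit kernel and the same law of the record from every starting point, although $q(x,\cdot)\ne q'(x,\cdot)$ for every $x\in E$. They can be taken $C^\infty$ if $\lambda$ is $C^\infty$.*

*Proof.* See Appendix B. ∎

The theorem leaves open only the case of nonregular pairs at $\theta=1$. The next result limits the ambiguity, whatever the value of $\theta$.

**Theorem 2.3.** *Let $(\lambda,Q)$ be regular.*

*(i) The space $\mathcal N$ has finite dimension, and its elements have bounded densities.*

*(ii) Any pair $(\lambda',Q')$ with the same exit kernel satisfies $\lambda'=\lambda$ and $Q'(x,\cdot)-Q(x,\cdot)\in\mathcal N$ for almost every $x\in E$. Conversely, a pair satisfying these relations for all $x\in E$ has the same exit kernel.*

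*(iii) In each bounded interval, there are only finitely many $c>0$ for which $(c\lambda,Q)$ has a nonzero silent measure.*

*Proof.* See the end of Appendix A. ∎

We turn to estimation. For $s\ge1$, the $C^s$ norm controls the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$. Thus $s=1$ is the Lipschitz case of [1]. Let $\mathcal C(s,M)$ be the set of regular pairs such that $\lambda,q\ge1/M$ and both functions have extensions to the whole space with $C^s$ norm at most $M$. This set is compact for uniform convergence. Its subset $\{\theta(\lambda)\le1\}$ is closed, because (1) is a supremum of continuous functions of $\lambda$.

**Theorem 2.4.** *Let $x\in E$ and $s\ge1$.*

*(i) Let $\mathcal C=\mathcal C(s,M)\cap\{\theta(\lambda)\le1\}$. More generally, $\mathcal C$ may be any closed subset of $\mathcal C(s,M)$ on which $\mathcal N=\{0\}$. There is an estimator based on the record, not requiring knowledge of $\lambda$, such that*
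$$\sup_{\mathcal C}\ \mathbf E\,\|\widehat q_n(x,\cdot)-q(x,\cdot)\|_{L^2(E)}\le C\,n^{-s/(2s+2d+2)}.$$

*(ii) Let $\lambda$ be a known constant and let $M$ be large enough. For all large $n$, every estimator has maximal risk at least $c\,n^{-s/(2s+2d+2)}$ over $\{q:(\lambda,q)\in\mathcal C(s,M)\}$, where $c>0$.*

*Proof.* See Appendix C. ∎

Taking $\lambda\le2/L$ in (ii) shows that this rate is minimax on $\mathcal C(s,M)\cap\{\theta\le1\}$ for large $M$. The usual rate for a directly observed transition density is $n^{-s/(2s+2d)}$; compare [16]. Up to the threshold, losing all the interior jumps thus costs one derivative. For a smooth rate above the threshold and large $M$, Theorem 2.2 (ii) rules out consistency over the whole class.

## 3. Examples

**Constant rate.** With $c=\kappa-\lambda$, the ratio in (1) equals $\lambda\tanh(ct/2)/c$. Its maximum over $c$ is the value $\lambda t/2$ at $c=0$. Hence $\theta=\lambda L/2$ for every flow and every state space.

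**A criterion on the integrated rate.** Let $\Lambda=\sup_z\int_0^{t^+(z)}\lambda(\Phi_z(r))\,dr$. The numerator in (1) is at most $\max(1,e^{\kappa t})(1-G(z,t))$. The denominator is at least $\max(1,e^{\kappa t})G(z,t)$. Thus $\theta\le e^\Lambda-1$, and all regular pairs with $\Lambda\le\log2$ are determined.

The constant $\log2$ is optimal. Take $E=(0,1)$, $\Phi_z(t)=z+t$, and rates of integral $\Lambda$ whose mass outside $(1-\eta,1)$ tends to zero with $\eta$. Letting $z\to0$ and $t\to1$, with $\kappa=\eta^{-1/2}$, gives $\theta\to e^\Lambda-1$ as $\eta\to0$.

**Large integrated rates.** No upper bound on $\Lambda$ is necessary. The ratio in (1) is at most $1$ for $\kappa\le0$. For $\kappa>0$, integration by parts and Chebyshev's integral inequality give
$$\int_0^te^{\kappa r}f(z,r)\,dr\le1-e^{\kappa t}G(z,t)+\frac{e^{\kappa t}}t\int_0^tG(z,r)\,dr.$$
So $\theta\le1$ whenever $\int_0^tG(z,r)\,dr\le2tG(z,t)$ for all $z,t$. This holds for $E=(a,1)$, $\Phi_z(t)=z+t$ and $\lambda(z)=1/(2z)$, since $G(z,r)/G(z,t)\le\sqrt{t/r}$. Here $\Lambda=\frac12\log(1/a)$ can be arbitrarily large.

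## Appendix A. The exit kernel

We identify a function $e$ on $E$ with the measure $e(z)\,dz$. We write $\langle e,\psi\rangle=\int_Ee\psi$ and $De=\operatorname{div}(eF)$. The norm of a measure is its total variation. Kernels act on functions to their right and on measures to their left.

### A.1. Some properties of $H$

For $b\in\partial E$, let $\ell(b)\in[0,L]$ be the supremum of the $u$ such that $\Phi_b(-r)\in E$ for all $0<r<u$. The map $(b,u)\mapsto\Phi_b(-u)$ is a bijection from $\{(b,u):0<u<\ell(b)\}$ onto $E$. Its inverse $z\mapsto(\Phi_z(t^+(z)),t^+(z))$ is Borel, since $t^+$ is lower semicontinuous.

We use this bijection to **regard $E$ as a subset of $\mathcal W$**, and write $z=(b,u)$. A point is thereby identified with the observation it produces if no spontaneous jump intervenes.

Let $\sigma$ be the surface measure on $\partial E$ weighted by the absolute normal component of $F$, and let $m=\sigma\otimes dt$ on $\mathcal W$. The area formula gives $dz=J\,dm$ on $E$. Here $J(b,u)$ is the Jacobian at $b$ of the time $-u$ map, so it is bounded above and away from zero.

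Set $\gamma(z)=G(z,t^+(z))$ and $K=\lambda Q$. Let $P_r$ be the semigroup of the process killed at its first forced jump, and put
$$P^0_r\psi(z)=G(z,r)\psi(\Phi_z(r))\mathbf 1_{\{r<t^+(z)\}},\qquad H_0\phi=\gamma\,\phi|_E,\qquad H_1=H-H_0.$$
Write $\Sigma_r\phi(b,t)=\phi(b,t+r)$. Decomposing at the last spontaneous jump gives
$$P_r=P_r^0+\int_0^rP_{r'}KP^0_{r-r'}\,dr',\tag{2}$$
$$H=H_0+\int_0^\infty P_rKH_0\Sigma_r\,dr.\tag{3}$$
Decomposing at the first jump gives
$$H=H_0+\int_0^\infty P^0_rKH\Sigma_r\,dr.\tag{4}$$
Since $\int_0^\infty P_r^0K1\,dr=1-\gamma$ is bounded away from $1$, equation (4) has a unique solution among bounded signed kernels.

The Markov property gives $P_rH\phi=H\widetilde\phi$, where $\widetilde\phi(b,t)=\phi(b,t-r)\mathbf 1_{\{t>r\}}$. Consequently,
$$\mathcal NP_r\subset\mathcal N.\tag{5}$$

A *test function* is a bounded Borel function on $\mathcal W$ that is continuously differentiable in $t$, with bounded derivative. Fix a sequence $(\varphi_i)$ of test functions with bounded supports that separates finite measures.

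**Lemma A.1.** *Let $\phi$ be a test function, and let $\chi$ be continuously differentiable with compact support in $E$. Then*
$$\langle\chi,(K-\lambda)H\phi\rangle=\langle D\chi,H\phi\rangle-\langle\chi,H\partial_t\phi\rangle,\tag{6}$$
$$\langle\chi,KH\phi\rangle=\langle D\chi+\lambda\chi,H_1\phi\rangle-\langle\chi,H_1\partial_t\phi\rangle,\tag{7}$$
$$\langle\chi,\lambda\gamma\rangle=-\langle D\chi,\gamma\rangle.\tag{8}$$

*Proof.* Let $\chi_r$ be the density of $\chi P_r^0$. By a change of variables, $(\chi_r-\chi)/r\to-D\chi-\lambda\chi$ uniformly as $r\downarrow0$. For $r$ smaller than the minimum of $t^+$ on the support of $\chi$, conditioning on the first jump before time $r$ yields
$$\langle\chi,H\phi\rangle=\langle\chi_r,H\Sigma_r\phi\rangle+\int_0^r\langle\chi_{r'},KH\Sigma_{r'}\phi\rangle\,dr'.$$
Differentiation at $r=0$ gives (6). In the same way, the identity $\langle\chi,H_0\phi\rangle=\langle\chi_r,H_0\Sigma_r\phi\rangle$ gives (6) with $(H,K)$ replaced by $(H_0,0)$. Subtracting the two equations proves (7). Taking $\phi=1$ in the second proves (8). ∎

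**Lemma A.2.** *For a regular pair, $H_1(z,dw)=h(z,w)\,m(dw)$ with $0\le h\le C\|\lambda q\|_\infty$. For each $T$, the restriction of $h$ to $\{t\le T\}$ depends continuously on $(\lambda,q)$ in the uniform norms.*

*Proof.* Put $k_r(z,y)=P_r[\lambda q(\cdot,y)](z)$, which is at most $\|\lambda q\|_\infty$. By (3),
$$h(z;b,t)=\int_0^{t\wedge\ell(b)}k_{t-u}\big(z,(b,u)\big)\,(\gamma J)(b,u)\,du.\tag{9}$$
This gives the bound. Continuity follows from (2) and Gronwall's lemma. ∎

For a regular pair we may therefore define a Hilbert–Schmidt operator on $L^2(E)$ by
$$Se(y)=\frac1{(\gamma J)(y)}\int_Ee(z)h(z,y)\,dz.$$
The restriction of the measure $eH$ to $E\subset\mathcal W$ is $\gamma\,(e+Se)\,dz$.

### A.2. Pairs with the same exit kernel

**Proposition A.3.** *If $(\lambda',Q')$ and $(\lambda,Q)$ have the same exit kernel, then for almost every $x\in E$,*
$$\lambda'(x)\big(Q'(x,\cdot)-\delta_x\big)-\lambda(x)\big(Q(x,\cdot)-\delta_x\big)\in\mathcal N.\tag{10}$$
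*In particular, a pair with $\mathcal N=\{0\}$ is determined. Conversely, if $\lambda'=\lambda$ and (10) holds for all $x\in E$, the exit kernels coincide.*

*Proof.* Subtract the identities (6) for the two pairs, with $\phi=\varphi_i$. As $\chi$ is arbitrary, the measure in (10) annihilates every $H\varphi_i$ for almost every $x$. This proves (10). The mass of this measure at $x$ is $\lambda(x)-\lambda'(x)$. So $\mathcal N=\{0\}$ forces $\lambda'=\lambda$, and then $Q'=Q$ almost everywhere.

For the converse, the hypothesis gives $K'H=KH$. Hence $H$ solves (4) for the second pair, and uniqueness applies. ∎

**Remark A.4.** If $Q'$ has a density, the proof of (10) only needs $H'(z,\cdot)=H(z,\cdot)$ for almost every $z$. For a regular pair with $q>0$, the chain $(R_k)$ satisfies Doeblin's condition and has a positive invariant density. One infinite record then reveals $H(z,\cdot)$ for almost every $z$.

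**Proof of Theorem 2.3.** If $\mu$ is silent, then $\mu H_0=-\mu H_1$. By Lemma A.2, $\mu$ has a bounded density $e$, and $e+Se=0$. Since $S$ is compact, (i) follows. Silent measures thus have no atoms, and Proposition A.3 gives (ii).

For (iii), replace $\lambda$ by $c\lambda$ with $c\in\mathbf C$. The series obtained by iterating (2) converges uniformly for $r\le L$ and $c$ bounded. By (9), it defines an entire family $S_c$ of compact operators, with $S_0=0$. The analytic Fredholm theorem [15, Theorem VI.14] says that, for such a family, $I+S_c$ is either never invertible or invertible outside a set without accumulation points. The second alternative holds because $S_0=0$. ∎

## Appendix B. The threshold

### B.1. An inequality along one orbit

Fix $b$ with $\ell=\ell(b)>0$, and fix $\kappa\in\mathbf R$. Put $g(u)=e^{-\kappa u}/\gamma(b,u)$, so that $g'=(\lambda-\kappa)g$. The next lemma is a weighted inequality of Cheeger type.

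**Lemma B.1.** *Let $\varrho$ be a finite complex measure on $(0,\ell)$ with total mass zero, and let $v(u)=\varrho((u,\ell))$. Then*
$$\int_0^\ell\lambda g|v|\,du\le\theta\int g\,d|\varrho|.$$
*The inequality is strict if $\theta=1$ and $\varrho\ne0$.*

*Proof.* Let $A(u)=\int_0^u\lambda g$. For $z=(b,u_2)$ we have $e^{\kappa r}G(z,r)=g(u_2-r)/g(u_2)$. So (1), with $t=u_2-u_1$, gives
$$A(u_2)-\theta g(u_2)\le A(u_1)+\theta g(u_1)$$
for $0<u_1<u_2<\ell$. This extends to the endpoints by continuity, and it is trivial for $u_1\ge u_2$. Hence some constant $c$ satisfies $|A-c|\le\theta g$ on $[0,\ell]$. Projecting $c$ onto the range of $A$, we may assume that $c=A(u_*)$.

Bound $|v(u)|$ by $|\varrho|((0,u])$ for $u<u_*$, and by $|\varrho|((u,\ell))$ for $u\ge u_*$. Fubini's theorem gives
$$\int_0^\ell\lambda g|v|\,du\le\int|A-c|\,d|\varrho|\le\theta\int g\,d|\varrho|.\tag{11}$$

Now let $\theta=1$ and $\varrho\neq0$. Note that $(A-g)'=\kappa g$. If $\kappa\le0$, then $A<g$ everywhere, and the choice $u_*=0$ gives strict inequality.

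If $\kappa>0$, then $A-g<A(\ell)-g(\ell)\le c$ on $[0,\ell)$. It follows that $|A-c|<g$ on $(u_*-\eta,\ell)\cap(0,\ell)$ for some $\eta>0$. If $|\varrho|$ charges this interval, the second inequality in (11) is strict. Otherwise $u_*>\eta$, and $v$ vanishes on $(u_*-\eta,u_*)$, where we bounded it by $\|\varrho\|>0$. The first inequality is then strict. ∎

### B.2. Absence of silent measures

For $\mu\in\mathcal N$, write $\mu_r=\mu P_r$ and $I(\mu,\kappa)=\int_0^\infty e^{\kappa r}\|\lambda\mu_r\|\,dr$.

**Proposition B.2.** *For every pair, every $\mu\in\mathcal N$ and every $\kappa\in\mathbf R$,*
$$I(\mu,\kappa)\le\theta\big(\|\mu\|+I(\mu,\kappa)\big).$$

*Proof.* Consider the finite signed measure
$$\nu(dr,dy)=\delta_0(dr)\mu(dy)+dr\,(\mu_rK)(dy)$$
on $[0,\infty)\times E$. Write $y=(b,u)$, and change coordinates from $(r,y)$ to $(w,u)$, where $w=(b,t)$ and $t=r+u$. Let $\Pi$ be the $w$-marginal of $\gamma|\nu|$. Disintegrate
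$$\gamma\nu=\Pi(dw)\,\varrho_w(du),\qquad\gamma|\nu|=\Pi(dw)\,|\varrho_w|(du).$$
By (3), the $w$-marginal of $\gamma\nu$ is $\mu H=0$. Therefore $\varrho_w$ has total mass zero for $\Pi$-almost every $w$.

Let $v_w(u)=\varrho_w((u,\ell(b)))$. By (2), the measure $dr\,\mu_r(dy)$ is expressed in the same coordinates as
$$\Pi(dw)\,\frac{v_w(u)}{\gamma(b,u)}\,du.$$
Since $e^{\kappa r}/\gamma=e^{\kappa t}g$, Lemma B.1 gives
$$I(\mu,\kappa)=\int e^{\kappa t}\Big(\int\lambda g|v_w|\,du\Big)\Pi(dw)\le\theta\int e^{\kappa t}\Big(\int g\,d|\varrho_w|\Big)\Pi(dw)=\theta\int e^{\kappa r}\,d|\nu|.$$
Finally, $\|\mu_rK\|\le\|\lambda\mu_r\|$ because $Q$ is Markov. ∎

**Proof of Theorem 2.2 (i).** By Proposition A.3, it suffices to show that $\mathcal N=\{0\}$.

*The case $\theta<1$.* We adapt Datko's argument [9], which turns integrability of a semigroup into exponential decay. Let $\mu\in\mathcal N$, and suppose that $I(\mu,\kappa)<\infty$. This holds for $\kappa=0$. By (5), Proposition B.2 applies to each $\mu_t$, and gives
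$$U(t):=\int_t^\infty e^{\kappa r}\|\lambda\mu_r\|\,dr\le\frac\theta{1-\theta}\,e^{\kappa t}\|\mu_t\|.$$
Thus $U'\le-2\eta U$ almost everywhere, with $2\eta=(1-\theta)\min\lambda/\theta$. It follows that $I(\mu,\kappa+\eta)<\infty$.

As $\eta$ does not depend on $\kappa$, the integral is finite for every $\kappa$. Proposition B.2 then bounds it by $\theta\|\mu\|/(1-\theta)$, uniformly in $\kappa$. Letting $\kappa\to\infty$ shows that $\mu_r=0$ for almost every $r>0$. Since $\mu_r\to\mu$ weakly as $r\downarrow0$, we get $\mu=0$.

*The case $\theta=1$, for a regular pair.* Suppose that $\mathcal N\ne\{0\}$. By (5) and Theorem 2.3 (i), $(P_r)$ acts on the complexification of $\mathcal N$ as a continuous finite-dimensional semigroup. It has an eigenvector $\mu\ne0$, with $\mu P_r=e^{-\zeta r}\mu$ for some $\zeta\in\mathbf C$.

Let $e_1$ be the $m$-density of $\mu K$, and put $\varrho_b(du)=e^{\zeta u}(\gamma e_1)(b,u)\,du$. By (3), the $m$-density of $\mu H$ on $\{t>L\}$ is $e^{-\zeta t}\varrho_b((0,\ell(b)))$. Hence $\varrho_b$ has mass zero for $\sigma$-almost every $b$.

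Since $P_L^0=0$, equation (2) gives $\mu=\int_0^Le^{\zeta r}\mu KP_r^0\,dr$. The $m$-density of $\mu$ is therefore $e^{-\zeta u}\varrho_b((u,\ell(b)))/\gamma(b,u)$. In particular, $\varrho_b\neq0$ on a set of positive measure. Apply the strict form of Lemma B.1 with $\kappa=\operatorname{Re}\zeta$, and integrate over $b$. We obtain $\|\lambda\mu\|<\|\mu K\|\le\|\lambda\mu\|$, a contradiction. ∎

### B.3. Construction of a silent measure

**Lemma B.3.** *Let $e$ be a complex, continuously differentiable function with compact support in $E$. If $eK=De+(\lambda-\zeta)e$ for some $\zeta\in\mathbf C$, then $eH=0$.*

*Proof.* Taking $\chi=e$ in (6) gives $\langle e,H(\partial_t\phi-\zeta\phi)\rangle=0$ for every test function. The test function $\phi(b,t)=-\int_t^\infty e^{\zeta(t-r)}\varphi_i(b,r)\,dr$ satisfies $\partial_t\phi-\zeta\phi=\varphi_i$. So $eH$ annihilates every $\varphi_i$. ∎

**Proof of Theorem 2.2 (ii).** We choose an envelope, modulate it, and build a kernel that sustains the resulting wave.

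*The envelope.* Choose $(z_0,t_0,\kappa)$ for which the ratio in (1) exceeds $1$. As $t^+$ is finite, $\Phi_{z_0}([0,t_0])$ is an embedded arc on which $F\ne0$. It has a neighbourhood $U\subset E$ with smooth coordinates $(\xi,t)$ in which $F=\partial_t$ and $z_0=(0,0)$. Write $dz=j(\xi,t)\,d\xi\,dt$. After shrinking $U$, the coordinate $t$ extends to a smooth function $\vartheta$ on $\mathbf R^d$.

Let $\beta(\xi)$ be a smooth probability density supported near $0$; this factor is omitted if $d=1$. Let $v$ be a smooth cutoff, equal to $1$ on $[0,t_0]$ and monotone on each side. Put
$$\alpha(t)=e^{\kappa t}G(z_0,t)v(t),\qquad a=\beta\alpha/j,\qquad a_1=Da+(\lambda-\kappa)a.$$
Since $Da=j^{-1}\partial_t(ja)$,
$$ja_1=\beta\big[e^{\kappa t}G(z_0,t)v'(t)+(\lambda(\xi,t)-\lambda(0,t))\alpha(t)\big].$$
Shrink the supports of $\beta$ and $v$ to $\{0\}$ and $[0,t_0]$. Then $\int\lambda a$ tends to the numerator in (1), and $\int|a_1|$ tends to the denominator. We can therefore fix $a\ge0$ with $\int|a_1|<\int\lambda a$.

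Choose $p\in C_c^\infty(U)$ with $p\ge|a_1|$ and $\int p<\int\lambda a$. Then choose an integer $N\ge2$ so large that
$$c:=\Big((1-1/N)\int\lambda a\Big)^{-1}\quad\text{satisfies}\quad c\int p<1.$$

*The wave.* For large $\omega$, set
$$e=\frac{\beta(\xi)}{j(\xi,t)}\,\frac{\alpha(t)+\alpha(t+\pi/\omega)}2\,\exp(i\omega t),\qquad e_1=De+(\lambda-\kappa-i\omega)e.$$
The shift by half a period makes $\int e=0$. As $\omega\to\infty$, uniformly on $\overline E$,
$$e=a\exp(i\omega\vartheta)+o(1),\qquad e_1=a_1\exp(i\omega\vartheta)+o(1).$$

*The kernel.* Let $\mathcal J(u)=\sum_{|k|<N}(1-|k|/N)\exp(iku)\ge0$ be the Fejér kernel, and let $p_\pm=(p\pm a_1)/2\ge0$. Define
$$q_1(x,y)=c\,p_+(y)\,\mathcal J\big(\omega\vartheta(y)-\omega\vartheta(x)\big)+c\,p_-(y)\,\mathcal J\big(\omega\vartheta(y)-\omega\vartheta(x)+\pi\big).$$
Expand $\mathcal J$ and apply the Riemann–Lebesgue lemma in $U$. Uniformly in the free variable,
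$$\int q_1(x,y)\,dy=c\int p+o(1),$$
$$\int\lambda(x)e(x)q_1(x,y)\,dx=(p_+-p_-)(y)\exp(i\omega\vartheta(y))+o(1)=e_1(y)+o(1).$$
Only the term $k=0$ survives in the first integral, and only $k=1$ in the second. Consequently,
$$q_2(x,y)=q_1(x,y)+\frac{1-\int q_1(x,y')\,dy'}{|E|}$$
is a transition density, bounded below by a positive constant independent of large $\omega$.

Because $\int\lambda e\to0$, the remainder $\Delta=e_1-\int\lambda(x)e(x)q_2(x,\cdot)\,dx$ tends to zero uniformly. Moreover, $\int\Delta=-(\kappa+i\omega)\int e=0$. To remove this remainder, note that
$$\langle\lambda e,\cos\omega\vartheta\rangle\to\frac12\int\lambda a,\qquad\langle\lambda e,\sin\omega\vartheta\rangle\to\frac i2\int\lambda a.$$
So there are real linear combinations $\eta_1,\eta_2$ of $\cos\omega\vartheta$ and $\sin\omega\vartheta$, with bounded coefficients, such that $\langle\lambda e,\eta_1\rangle=1$ and $\langle\lambda e,\eta_2\rangle=i$. For large $\omega$,
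$$q(x,y)=q_2(x,y)+\eta_1(x)\operatorname{Re}\Delta(y)+\eta_2(x)\operatorname{Im}\Delta(y)$$
is a positive transition density, and it satisfies $eK=e_1$ exactly. By Lemma B.3, $\operatorname{Re}e$ is a nonzero silent density.

Finally, let $\psi$ be smooth, small, positive on $E$ and zero outside $E$. Put $q'(x,y)=q(x,y)+\psi(x)\operatorname{Re}e(y)$. The exit kernels agree by Proposition A.3, and $q'(b,\cdot)=q(b,\cdot)$ for $b\in\partial E$. The two records therefore have the same law. Both densities are continuous, and they are smooth when $\lambda$ is. ∎

## Appendix C. The minimax rate

Throughout this appendix, $n$ is large and $\varepsilon=n^{-1/(2s+2d+2)}$, so that $n^{-1/2}=\varepsilon^{s+d+1}$. Constants are uniform over the class considered. Vectors and matrices carry the Euclidean norm. Let $\mathcal F$ be the set of restrictions to $E$ of functions with $C^s$ norm at most $M_1$, a sufficiently large constant.

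### C.1. A stability inequality

Tile $\mathbf R^d$ by cubes of side $\varepsilon$. In each of the $N\le C\varepsilon^{-d}$ open cubes contained in $E$, place a rescaled copy $\phi_j$ of a fixed nonnegative smooth bump, with compact support in the cube and $\|\phi_j\|_2=1$. Extended by zero from $E$ to $\mathcal W$, these are test functions with disjoint supports.

Let $\boldsymbol\phi=(\phi_1,\dots,\phi_N,\varphi_1,\dots,\varphi_l)$, where $l$ will be fixed independently of $n$. Disjointness of the supports and Lemma A.2 give
$$|\boldsymbol\phi|+\varepsilon|\partial_t\boldsymbol\phi|\le C\varepsilon^{-d/2},\tag{12}$$
$$|\langle e,H\boldsymbol\phi\rangle|\le C\|e\|_2,\qquad|\langle e,H_1\boldsymbol\phi\rangle|+\varepsilon|\langle e,H_1\partial_t\boldsymbol\phi\rangle|\le C\|e\|_1.\tag{13}$$
Write $Te=\langle e,H\boldsymbol\phi\rangle$.

**Proposition C.1.** *One can choose $l$ so that, for every pair in $\mathcal C$ and every $e\in\mathcal F-\mathcal F$,*
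$$\|e\|_2\le C|Te|+C\varepsilon^s.$$

*Proof.* We have $\int\gamma\phi_j\asymp\varepsilon^{d/2}$, and $\gamma\phi_j/\int\gamma\phi_j$ is a probability density bounded by $C\varepsilon^{-d}$. Poincaré's inequality on the $j$th cube therefore gives
$$\int_{\text{cube}}e^2\le C\langle e,\gamma\phi_j\rangle^2+C\varepsilon^2\int_{\text{cube}}|\nabla e|^2.$$
Up to a null set, the rest of $E$ lies within distance $\sqrt d\,\varepsilon$ of the Lipschitz boundary. By the trace inequality, the integral of $e^2$ over this layer is at most $C\varepsilon\|e^2\|_{W^{1,1}}\le C\varepsilon\|e\|_2\|e\|_{W^{1,2}}$. Hence
$$\|e\|_2\le C\Big(\sum_j\langle e,\gamma\phi_j\rangle^2\Big)^{1/2}+C\varepsilon\|e\|_{W^{1,2}}.$$
Comparing $e$ with its Taylor polynomials on balls of radius $r\le1$ gives the interpolation inequality $\|e\|_{W^{1,2}}\le C(r^{-1}\|e\|_2+r^{s-1})$. Take $r$ to be a large fixed multiple of $\varepsilon$, and absorb the resulting term in $\|e\|_2$. Since $\langle e,H\phi_j\rangle=\langle e+Se,\gamma\phi_j\rangle$, we obtain
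$$\|e\|_2\le C\Big(\sum_j\langle e,H\phi_j\rangle^2\Big)^{1/2}+C_1\|Se\|_2+C\varepsilon^s,$$
with $C_1$ independent of $l$. It remains to find $l$ such that
$$C_1\|Se\|_2\le\tfrac12\|e\|_2+l\sum_{i\le l}|\langle e,H\varphi_i\rangle|\tag{14}$$
for all $e\in L^2(E)$ and all pairs in $\mathcal C$.

Suppose that for every $l$, some unit vector $e_l$ and some pair violate (14). Along a subsequence, the pairs converge in $\mathcal C$ and $e_l$ converges weakly to some $e$. By Lemma A.2, the corresponding operators $S_l$ converge in norm to the compact operator $S$ of the limit pair. Thus $C_1\|Se\|_2\ge1/2$, and $e\ne0$. For each $i$, the functions $H\varphi_i$ of these pairs converge uniformly to that of the limit pair. The violation of (14) then gives $\langle e,H\varphi_i\rangle=0$. So $e$ is silent, contrary to the assumption on $\mathcal C$. ∎

### C.2. Estimation of $q$

The transition densities of $(R_k)$ are mixtures of the $q(b,\cdot)$, and lie between $1/M$ and $M$. By Doeblin's condition, the density of $R_k$ given $R_0$ converges uniformly and geometrically to an invariant density $\rho$. This density belongs to $\mathcal F$ and has the same bounds.

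For a vector-valued function $\Psi$ on $E\times\mathcal W$, put $V(\Psi)^2=\iint|\Psi(z,w)|^2H(z,dw)\,dz$. Then
$$\mathbf E\Big|\frac1n\sum_{k=1}^n\Psi(R_k,W_{k+1})-\iint\Psi(z,w)\rho(z)H(z,dw)\,dz\Big|^2\le\frac{C\,V(\Psi)^2}n.\tag{15}$$
Indeed, after subtracting the integral, each summand has second moment at most $CV(\Psi)^2$. For $k>j$, the conditional mean of the $k$th summand given the record up to $R_j$ has norm at most $Cc^{k-j}V(\Psi)$, with $c<1$. Summing the cross terms gives (15).

**Proof of Theorem 2.4 (i).** At the cost of a constant factor, assume that $2n+1$ forced jumps are observed. We estimate both sides of (7) and solve the resulting equation by least squares.

*The invariant density.* Let $\Pi_r$ be the orthogonal projection of $L^2(E)$ onto the piecewise polynomials of degree less than $s$ on the grid of side $r$. Its rank is at most $Cr^{-d}$. Its approximation error on $\mathcal F$ is at most $Cr^s$, both in $L^2(E)$ and pointwise on cubes contained in $E$.

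Let $\widehat\rho$ be the associated projection estimator from $R_1,\dots,R_n$, with $r=n^{-1/(2s+d)}$, clipped to $[1/M,M]$. Put $\Delta=\rho/\widehat\rho-1$. By (15), on a fixed neighbourhood $U$ of $x$,
$$\mathbf E\|\Delta\|_2+\sup_{z\in U}\mathbf E|\Delta(z)|\le Cn^{-s/(2s+d)}\le C\varepsilon^{s+1}.\tag{16}$$
The last inequality uses $s\ge1$. Define
$$\mathbb A[\Psi]=\frac1n\sum_{k=n+1}^{2n}\frac{\Psi(R_k,W_{k+1})}{\widehat\rho(R_k)}.$$
Applying (15) conditionally on the record up to $R_n$ gives
$$\mathbf E\Big|\mathbb A[\Psi]-\iint(1+\Delta(z))\Psi(z,w)H(z,dw)\,dz\Big|\le C\varepsilon^{s+d+1}V(\Psi).\tag{17}$$
Let $\iota(z,w)=\mathbf 1_{\{w\ne z\}}$, with the identification $E\subset\mathcal W$. Since $H_1(z,\cdot)$ has no atoms, multiplying $H$ by $\iota$ gives $H_1$, and multiplying it by $1-\iota$ gives $H_0$.

*The operator $T$.* Put $\widehat Te=\mathbb A[(\Pi_\varepsilon e)(z)\boldsymbol\phi(w)]$. Let $\mathbf p$ be an orthonormal basis of the range of $\Pi_\varepsilon$. Apply (17) to the matrix $\Psi=\boldsymbol\phi(w)\mathbf p(z)^{\mathsf T}$, for which $V(\Psi)\le C\varepsilon^{-d}$ by (12). This controls $\widehat Te-T((1+\Delta)\Pi_\varepsilon e)$ simultaneously for all $e\in\mathcal F$. Also,
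$$\|(1+\Delta)\Pi_\varepsilon e-e\|_2\le C(\varepsilon^s+\|\Delta\|_2).$$
Together with (13) and (16), this yields
$$\mathbf E\sup_{e\in\mathcal F}|\widehat Te-Te|\le C\varepsilon^s.\tag{18}$$

*The jump rate.* Let $\mathbf v(z)$ be the vector of monomials of degree less than $s$ in $(z-x)/\varepsilon$. Taylor's formula gives $\lambda=\mathbf v^{\mathsf T}\beta+O(\varepsilon^s)$ within distance $O(\varepsilon)$ of $x$. Here $|\beta|\le M_1$, and the constant coefficient is $\beta_0=\lambda(x)$.

Let $\chi_0(z)=\varepsilon^{-d}k_0((z-x)/\varepsilon)$, where $k_0$ is a smooth, compactly supported probability density. Set
$$\Gamma=\langle\chi_0\mathbf v\mathbf v^{\mathsf T},\gamma\rangle,\qquad\mathbf b=-\langle D(\chi_0\mathbf v),\gamma\rangle.$$
The matrix $\Gamma$ is uniformly positive definite, and $\mathbf b=\Gamma\beta+O(\varepsilon^s)$ by (8). Estimate these quantities by
$$\widehat\Gamma=\mathbb A[(1-\iota)\chi_0\mathbf v\mathbf v^{\mathsf T}],\qquad\widehat{\mathbf b}=-\mathbb A[(1-\iota)D(\chi_0\mathbf v)].$$
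By (16) and (17), both have mean error $O(\varepsilon^s)$. Let $\widehat\beta$ minimize $|\widehat\Gamma\beta'-\widehat{\mathbf b}|$ over $|\beta'|\le M_1$ and $\beta'_0\ge1/M$. Then
$$|\Gamma(\widehat\beta-\beta)|\le2|\widehat\Gamma\beta-\widehat{\mathbf b}|+2M_1|\widehat\Gamma-\Gamma|,$$
so $\mathbf E|\widehat\beta-\beta|\le C\varepsilon^s$.

*The right-hand side of (7).* Let $\chi(z)=\varepsilon^{-d}k_1((z-x)/\varepsilon)$. Here $k_1$ is smooth and compactly supported, with integral one and vanishing moments of all positive orders less than $s$. The function $e^*=\chi K$ belongs to $\mathcal F$, and
$$\|e^*-\lambda(x)q(x,\cdot)\|_\infty\le C\varepsilon^s.$$
By (7) and (13), $Te^*=\mathbf a+\mathbf A\beta+O(\varepsilon^s)$, where
$$\mathbf a=\langle D\chi,H_1\boldsymbol\phi\rangle-\langle\chi,H_1\partial_t\boldsymbol\phi\rangle,\qquad\mathbf A=\int\chi\,(H_1\boldsymbol\phi)\,\mathbf v^{\mathsf T}dz,\qquad|\mathbf A|\le C.$$
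With $\chi,\mathbf v$ evaluated at $z$ and $\boldsymbol\phi$ at $w$, put
$$\widehat{\mathbf a}=\mathbb A[\iota(D\chi\,\boldsymbol\phi-\chi\,\partial_t\boldsymbol\phi)],\qquad\widehat{\mathbf A}=\mathbb A[\iota\chi\boldsymbol\phi\mathbf v^{\mathsf T}].$$
In both cases $V(\Psi)\le C\varepsilon^{-d-1}$ by (12), so the error in (17) is $O(\varepsilon^s)$. By (13) and (16), the mean contribution of $\Delta$ is at most
$$C\,\mathbf E\big(\|\Delta D\chi\|_1+\varepsilon^{-1}\|\Delta\chi\|_1\big)\le C\varepsilon^s.$$
Thus $\widehat{\mathbf y}=\widehat{\mathbf a}+\widehat{\mathbf A}\widehat\beta$ satisfies $\mathbf E|\widehat{\mathbf y}-Te^*|\le C\varepsilon^s$.

*Conclusion.* Choose measurably $\widehat e\in\mathcal F$ minimizing $|\widehat Te-\widehat{\mathbf y}|$ to within $\varepsilon^s$. Then
$$|T(\widehat e-e^*)|\le2\sup_{e\in\mathcal F}|\widehat Te-Te|+2|\widehat{\mathbf y}-Te^*|+\varepsilon^s.$$
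By (18) and Proposition C.1, $\mathbf E\|\widehat e-e^*\|_2\le C\varepsilon^s$. The estimator $\widehat q_n(x,\cdot)=\widehat e/\widehat\beta_0$ therefore has risk $O(\varepsilon^s)$. ∎

### C.3. The lower bound

Let $\lambda$ be constant. From now on, $H$, $h$ and $K$ refer to the uniform density $q_0=1/|E|$. We perturb the generator by a rank-one conjugation, in the spirit of the Fredholm transformations of [8]. This makes the perturbed exit kernel explicit.

**Lemma C.2.** *Let $\alpha,\beta\in C_c^\infty(E)$ have disjoint supports and zero integrals. Suppose that*
$$q'(z,y)=q_0-\lambda^{-1}\big[\alpha(z)D\beta(y)+(F\cdot\nabla\alpha)(z)\beta(y)\big]$$
*is nonnegative. Then $q'$ is a transition density, with exit kernel $H'(z,\cdot)=H(z,\cdot)+\alpha(z)\,\beta H$.*

*Proof.* The perturbation has zero integral in $y$. Let $H'$ denote the kernel in the statement. We check that it solves (4) for $K'=\lambda Q'$.

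The hypotheses give $K'\alpha=0$ and $\beta K=0$. Hence $K'H'=KH+(K'-K)H$. Also, by (6),
$$\langle D\beta,H\phi\rangle=\langle\beta,H\partial_t\phi\rangle-\lambda\langle\beta,H\phi\rangle.$$
For $r<t^+(z)$, it follows that
$$P_r^0(K'-K)H\Sigma_r\phi(z)=-\frac d{dr}\Big[e^{-\lambda r}\alpha(\Phi_z(r))\,\langle\beta,H\Sigma_r\phi\rangle\Big].$$
The integral over $0<r<t^+(z)$ is $\alpha(z)\langle\beta,H\phi\rangle$, as required. Uniqueness in (4) completes the proof. ∎

**Proof of Theorem 2.4 (ii).** Choose $\delta>0$ and a ball $U\subset E$ around $x$ on which $t^+\ge2\delta$. The set $\{t^+\le\delta\}$ is closed in $E$, and finitely many of its images under the flow cover $E$. It cannot be nowhere dense, so it contains a closed cube $U'$. This cube is disjoint from $U$, and $t^+$ is bounded away from zero on it.

Let $g$ be the $m$-density of $q_0H$, extended by zero for $t\le0$. On $E$ we have $g\ge q_0\gamma J\ge c>0$. By (4),
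$$h(z;b,t)=\int_0^{t^+(z)}\lambda e^{-\lambda r}g(b,t-r)\,dr.$$
For $z\in U$ and $y\in U'$, this shows that $h(y,\cdot)\le h(z,\cdot)$ and $h(z,y)\ge c'>0$.

If $\beta$ is supported in $U'$, the $m$-density of $\beta H$ is therefore bounded in absolute value by $\gamma J|\beta|+\|\beta\|_1h(z,\cdot)$, for every $z\in U$. Suppose also that $\alpha$ is supported in $U$. Bounding the Kullback–Leibler divergence by the chi-square divergence in Lemma C.2 gives
$$\operatorname{KL}\big(H'(z,\cdot)\,\|\,H(z,\cdot)\big)\le C\alpha(z)^2\|\beta\|_2^2.\tag{19}$$

Since $F(x)\ne0$, there is an odd function $k\in C_c^\infty(\mathbf R^d)$ with $F(x)\cdot\nabla k(0)=1$. For $\omega\in\{0,1\}^N$, take
$$\alpha(z)=k\Big(\frac{z-x}\varepsilon\Big),\qquad\beta_\omega(y)=\eta\,\varepsilon^{s+1}\sum_{j=1}^N\omega_j\,k\Big(\frac{y-y_j}\varepsilon\Big),$$
where $N\asymp\varepsilon^{-d}$ and the summands have disjoint supports in $U'$. Let $q_\omega$ be the density given by Lemma C.2. The $C^s$ norm of $q_\omega-q_0$ is at most $C\eta$. So all these pairs belong to $\mathcal C(s,M)$ when $M$ is large and $\eta$ is small.

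The kernel on $\partial E$ is unchanged, so $R_k$ is uniform for $k\ge1$. By (19) and the chain rule, the laws $\mathbf P_\omega$ of the record satisfy
$$\operatorname{KL}(\mathbf P_\omega\|\mathbf P_0)\le C\eta^2\varepsilon^{2s+2}(1+n\varepsilon^d)\le C\eta^2N.$$
On the other hand, $q_\omega(x,\cdot)=q_0-\beta_\omega/(\lambda\varepsilon)$. The Varshamov–Gilbert bound [17, Lemma 2.9] provides $N'\ge2^{N/8}$ words that, together with $0$, are at mutual Hamming distance at least $N/8$. The corresponding functions $q_\omega(x,\cdot)$ are at least $c\eta\varepsilon^s$ apart in $L^2(E)$.

Fix $\eta$ so small that all the divergences are at most $\frac1{10}\log N'$. By [17, Theorem 2.5], under this divergence bound every estimator has maximal risk at least a universal constant times the minimal separation. This is of order $\varepsilon^s=n^{-s/(2s+2d+2)}$. ∎
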